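\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}\newcommand{\cC}{\mathcal C}\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}\newcommand{\cF}{\mathcal F}\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}\newcommand{\cP}{\mathcal P}\newcommand{\cQ}{\mathcal Q}
\newcommand{\cT}{\mathcal T}\newcommand{\cU}{\mathcal U}\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}\newcommand{\cX}{\mathcal X}
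\newcommand{\bx}{\bm x}\newcommand{\bz}{\bm z}\newcommand{\bw}{\bm w}
\newcommand{\br}{\bm r}\newcommand{\bs}{\bm s}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\rel}{rel}
\DeclareMathOperator{\key}{key}

\title{Near-Optimal Refinement of Graphs of Convex Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The shortest-path problem in a graph of convex sets has a compact convex relaxation that is often exact, but can also be arbitrarily loose.
A loose relaxation can be tightened by cutting the sets into pieces, duplicating vertices, or branching, and the way these operations are chosen can change the size of the final program exponentially.
We prove that, for acyclic graphs in any fixed dimension, one deterministic algorithm is within a polynomial of all such choices.
If any refinement of size $S$ yields a lower bound, the algorithm computes a subdivision of the sets that yields the same bound up to $\varepsilon$, in time polynomial in $S$, the input size, and $\log(1/\varepsilon)$.
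The sets and the edge lengths can be black boxes, and the competing refinement can have arbitrary real coefficients.
As a consequence, shortest paths can be computed in time polynomial in the size of the smallest branch-and-bound tree that isolates them, and sometimes exponentially faster.
The exponent of the running time is linear in the dimension, which is optimal under the exponential time hypothesis.
\end{abstract}

\noindent\textbf{Key words.} Shortest-path problem, graphs of convex sets, perspective formulation, branch and bound, automatability, hybrid systems.

\smallskip
\noindent\textbf{MSC codes.} 68Q25, 90C11, 90C25, 90C35, 90C57, 93C30.

\section{Introduction}
\label{sec:intro}

A Graph of Convex Sets (GCS) is a directed graph whose vertices can move inside convex sets, and whose edge lengths are convex functions of the endpoint positions.
Marcucci, Umenberger, Parrilo, and Tedrake~\cite{gcs} introduced the Shortest-Path Problem (SPP) in GCS, proved it NP-hard, and formulated it as a Mixed-Integer Convex Program (MICP).
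The success of this formulation in control and motion planning~\cite{planning,unified} rests on its convex relaxation, which is very tight in experiments.
This tightness is not guaranteed.
The relaxation sends a fractional flow through the graph, and at each vertex it conserves only the mean position of this flow.
Five vertices are enough to make it arbitrarily loose~\cite[Section~9.4]{gcs}.

There are three natural remedies.
We can cut the sets into smaller pieces, so that fewer positions are averaged together.
We can duplicate vertices, so that flows with different histories are kept apart.
Or we can run branch and bound.
Each remedy succeeds in the limit, and each leaves us with the same difficulty: we do not know where to cut, what to duplicate, or how to branch.
These choices interact across the whole graph, and optimizing even the positions of a prescribed number of cuts is a nonconvex problem.

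In this paper we ask whether these choices can be automated.
If \emph{some} small modification of a GCS has a tight relaxation, can we find one efficiently?
Several analogous questions in integer programming and propositional logic have negative answers (Section~\ref{sec:related}).
We show that for acyclic graphs in fixed dimension, where the SPP in GCS is still NP-hard, the answer is positive.

\subsection{Contributions}

\subsubsection*{A common language for tightening (Section~\ref{sec:statement})}
We define the refinements of a GCS.
These include convex decompositions, graphs with memory, and branch-and-bound trees that branch on edges or on hyperplanes.

\subsubsection*{An algorithm that competes with every refinement (Section~\ref{sec:algorithm})}
Our main result, Theorem~\ref{th:main}, is an algorithm that matches the best bound given by any refinement of size $S$, in time polynomial in $S$ and in the number of digits of accuracy.
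Its output is a plain subdivision of the sets, to which the formulation of~\cite{gcs} applies unchanged.
In dimension $n$, each set is cut in $O(S^{5n})$ pieces, regardless of the accuracy.
The exponent of the running time is $O(n)$, and it cannot be $o(n)$ under the Exponential Time Hypothesis (ETH), as shown in Section~\ref{sec:complexity}.

The proof appends the accumulated length to the position of each vertex.
In this larger space the cuts and the dual solution of an unknown refinement are objects of the same kind, namely hyperplanes, and looking for them is a geometric hitting-set problem.

\subsubsection*{Comparison with branch and bound (Section~\ref{sec:paths})}
We obtain a shortest-path algorithm that is at most polynomially slower than the best branch-and-bound tree that isolates the optimal paths.
On some instances it takes polynomial time while every tree has exponential size.

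\subsubsection*{Control applications (Section~\ref{sec:control})}
The results extend to linear edge constraints, hence to PieceWise-Affine (PWA) systems.
For example, in fixed dimension, finite-horizon safety can be proved in polynomial time whenever a small polyhedral invariant exists, without knowing this invariant.

\subsection{Related works}
\label{sec:related}

\subsubsection*{Stronger bounds for the SPP in GCS}
The tradeoff between size and strength is discussed in~\cite[Section~6]{gcs}.
Later works combine the relaxation with graph search~\cite{astar}, compute cost-to-go bounds by semidefinite programming~\cite{multiquery}, or bound the relaxation gap in terms of the diameter of the sets~\cite{bundles}.
In fixed dimension, geometric shortest paths can also be approximated by discretization~\cite{papadimitriou}, at a cost that is polynomial in $1/\varepsilon$ rather than $\log(1/\varepsilon)$.
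To our knowledge, no earlier method has a guarantee relative to the best decomposition, or the best tree, for the given GCS.

\subsubsection*{Automatability}
A proof system is automatable if proofs can be found in time polynomial in the size of the shortest one~\cite{bpr}.
Under standard assumptions this fails for resolution~\cite{am}, for its tree-like version~\cite{ar}, and for branch and bound on binary programs~\cite{gp}.
Theorem~\ref{th:main} says that, up to the tolerance $\varepsilon$, refinements of a GCS of fixed dimension are automatable.
Note that our algorithm competes with trees but does not output one.

\subsubsection*{Abstraction refinement and hitting sets}
Our algorithm is a form of counterexample-guided abstraction refinement~\cite{cegar}, a technique that has been applied to hybrid systems with linear predicates in~\cite{adi}.
For general Boolean systems, black-box inference of a short invariant needs exponentially many queries~\cite{fiss}.
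We select predicates with the reweighting method of Clarkson~\cite{clarkson} and Br\"onnimann and Goodrich~\cite{bg}, applied to a continuous measure as in~\cite{elbassioni}.
The counting argument in Lemma~\ref{lem:rounds} is theirs.
What is new here is the reduction of GCS refinement to a hitting-set problem, the removal of all conditioning assumptions on the competitor, and the conversion of a hitting set back to a GCS.

\section{Problem statement}
\label{sec:statement}

\subsection{The SPP in GCS and its relaxation}

Let $G=(\cV,\cE)$ be an acyclic directed graph in which every vertex lies on a path from the source $s$ to the target $t$.
The other vertices are called \emph{inner}.
Each vertex $v$ has a compact convex set $\cX_v\subset\R^{n_v}$, with $n_v\le n$ and $n\ge1$.
Each edge $e=(u,v)$ has a closed convex length $\ell_e:\cX_u\times\cX_v\to\R_{\ge0}$.
We use the symbol $G$ also for the whole GCS.
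We denote by $\opt(G)$ the minimum of $\sum_{e=(u,v)\in p}\ell_e(\bx_u,\bx_v)$ over the $s$-$t$ paths $p$ and the points $\bx_v\in\cX_v$.

\begin{assumption}
\label{ass:data}
We have $n_s=n_t=0$.
We are given an integer $R\ge1$ such that $[-1,1]^{n_v}\subseteq\cX_v\subseteq[-R,R]^{n_v}$ and $\ell_e\le R$ for all $v$ and $e$.
The sets and the epigraphs of the lengths have polynomial-time separation oracles.
The input size, which includes $|\cV|+|\cE|+\log R$, is denoted by $\sigma$.
\end{assumption}

The first condition is met by adding a dummy source and target.
The inclusions only ask that each set be written in suitable coordinates on its affine hull, which for rational polytopes can be found in polynomial time.
In the examples we leave these transformations implicit.
Lengths that take infinite values are treated in Section~\ref{sec:control}.

The convex relaxation from~\cite{gcs} has variables $(\bz_e,\bz_e',y_e)$ for each edge, and reads
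\begin{subequations}
\label{eq:relaxation}
\begin{align}
\text{minimize}\quad&\sum_{e\in\cE}\tilde\ell_e(\bz_e,\bz_e',y_e)\\
\text{subject to}\quad
&\sum_{e\in\cE_s^{\rm out}}y_e=1,\quad\sum_{e\in\cE_t^{\rm in}}y_e=1,\label{eq:st}\\
&\sum_{e\in\cE_v^{\rm in}}(\bz_e',y_e)=\sum_{e\in\cE_v^{\rm out}}(\bz_e,y_e),&&\forall v\ne s,t,\label{eq:conservation}\\
&y_e\ge0,\quad\bz_e\in y_e\cX_u,\quad\bz_e'\in y_e\cX_v,&&\forall e=(u,v)\in\cE.
\end{align}
\end{subequations}
Here $\cE_v^{\rm in}$ and $\cE_v^{\rm out}$ are the edges entering and leaving $v$, and $\tilde\ell_e(\bz,\bz',y):=y\,\ell_e(\bz/y,\bz'/y)$, with value zero for $y=0$.
We call the optimal value $\rel(G)$.
Requiring the flows $y_e$ to be binary gives the MICP of~\cite{gcs}, whose degree constraints are redundant in an acyclic graph.

A \emph{potential} is a family of affine functions $\phi_v:\R^{n_v}\to\R$ such that $\phi_s=0$ and
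\begin{equation}
\label{eq:potential}
\phi_v(\bx')-\phi_u(\bx)\le\ell_e(\bx,\bx'),\qquad\forall e=(u,v)\in\cE,\ \bx\in\cX_u,\ \bx'\in\cX_v.
\end{equation}
Its \emph{value} is the number $\phi_t$.
Potentials are the dual solutions of~\cite[Appendix~B]{gcs}.
We verify that there is no duality gap, even if the sets have empty interior.

\begin{lemma}
\label{lem:duality}
The supremum of the values of the potentials is $\rel(G)$.
\end{lemma}

\begin{proof}
Evaluate~\eqref{eq:potential} at $(\bz_e,\bz_e')/y_e$, multiply by $y_e$, and sum over the edges with $y_e>0$.
This gives $\phi_t\le\rel(G)$.
For the converse, add the redundant constraints $y_e\le1$ and dualize~\eqref{eq:st} and~\eqref{eq:conservation}.
The multipliers are affine functions $\phi_v$, and the dual function is $\phi_t-\phi_s-\sum_e m_e$, where $m_e\ge0$ is the largest violation of~\eqref{eq:potential} on edge $e$.
The remaining constraints define a compact set, so the supremum of the dual function is $\rel(G)$ by the minimax theorem.
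Order the vertices topologically, with $s$ first and $t$ last.
Subtract from each $\phi_v$ the constant $\phi_s$ and every $m_e$ such that the head of $e$ does not come after $v$.
The result is a potential of value $\phi_t-\phi_s-\sum_em_e$.
\end{proof}

\subsection{Refinements}

\begin{definition}
\label{def:refinement}
A \emph{refinement} of $G$ is a GCS $G'=(\cV',\cE')$, together with a map $\pi:\cV'\to\cV$, that has the following properties.
\begin{enumerate}
\item
The map $\pi$ sends edges to edges, and each edge has the length function of its image.
The source and the target have one preimage each, still called $s$ and $t$.
\item
Each $a\in\cV'$ has a finite set $\cQ_a$ of affine functions with real coefficients, and its convex set is the \emph{piece}
$\cX_a:=\{\bx\in\cX_{\pi(a)}:q(\bx)\ge0\text{ for all }q\in\cQ_a\}$.
\item
For every $s$-$t$ path $(v_0,\dots,v_K)$ in $G$ and all points $\bx_k\in\cX_{v_k}$, there is a path $(a_0,\dots,a_K)$ in $G'$ with $\pi(a_k)=v_k$ and $\bx_k\in\cX_{a_k}$ for all $k$.
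\end{enumerate}
Vertices with empty pieces are deleted.
The \emph{size} of $G'$ is $|\cV'|+\sum_a|\cQ_a|$.
\end{definition}

Every refinement satisfies $\rel(G')\le\opt(G')=\opt(G)$.

\begin{example}[Subdivisions]
Cover each $\cX_v$ with finitely many polyhedra, make one copy of $v$ per polyhedron, and connect all the copies of $u$ to all the copies of $v$ whenever $(u,v)\in\cE$.
We call this refinement a \emph{subdivision}.
Any partition of the sets into a total of $m$ convex bodies with disjoint interiors is a subdivision of size at most $m^2$.
Indeed, each body is cut out by the hyperplanes that separate it from the others.
\end{example}

\begin{example}[Memory]
Make one copy of $v$ for each sequence of the last $k$ vertices visited before $v$, and connect the copies consistently.
This is a refinement with no inequalities.
Any other finite memory of the path can be used in the same way.
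\end{example}

\begin{example}[Branch and bound]
\label{ex:bb}
Consider a binary tree in which each internal node branches either on $y_e=0$ versus $y_e=1$, or on $q(\bx_v)\ge0$ versus $q(\bx_v)\le0$ for an affine function $q$.
Each leaf corresponds to a GCS.
Setting $y_e=0$ deletes the edge $e$.
Since $G$ is acyclic, setting $y_e=1$ in~\eqref{eq:relaxation} amounts to deleting the edges that lie on no $s$-$t$ path through $e$.
A spatial branch intersects $\cX_v$ with a halfspace.
The \emph{bound} of a leaf is the value of its relaxation.

Glue the graphs of the $m$ leaves at $s$ and at $t$.
This gives a refinement of size at most $m(|\cV|+m)$, since any path with any choice of points can be followed down the tree to a leaf.
A feasible point of its relaxation is a convex combination of feasible points of the leaves.
Its value is therefore the least bound of a leaf, which is the bound proved by the tree.
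\end{example}

\subsection{The refinement problem}

For an integer $S\ge|\cV|$, the best bound available with size $S$ is
\[
\rel_S(G):=\sup\{\rel(G'):G'\text{ is a refinement of }G\text{ of size at most }S\}.
\]
Our goal is to match this bound.
Throughout, $C_n$ denotes a computable quantity that depends only on $n$, and may change from one occurrence to the next.

\begin{theorem}
\label{th:main}
There is a deterministic algorithm that, given a GCS $G$ as in Assumption~\ref{ass:data}, an integer $S\ge|\cV|$, and $\varepsilon\in(0,1]$, returns a subdivision of $G$ and a potential for it of value at least
\[
\rel_S(G)-\varepsilon.
\]
The subdivision has rational coefficients and at most $C_nS^{5n}$ pieces per vertex.
The running time is $C_n(\sigma+S+\log(1/\varepsilon))^{O(n)}$.
\end{theorem}

The proof is given in Section~\ref{sec:algorithm}.
Without loss of generality, $\varepsilon$ is a power of two.

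\begin{remark}[Cycles]
\label{rem:cycles}
In a graph with cycles, the walks with at most $K$ edges are the paths of an acyclic graph with $K$ layers, to which the theorem applies.
A subdivision of the original graph gives a subdivision of the layered one that is at most $K$ times larger.
By summing the variables over the layers, we see that its bound is at least the one given by~\eqref{eq:relaxation}.
If the lengths are distances in a common norm, repeated vertices can be skipped and $K=|\cV|-1$ loses nothing.
We make no claim about bounds that use degree constraints or edge branching in a graph with cycles.
\end{remark}

\section{Complexity analysis}
\label{sec:complexity}

Before proving Theorem~\ref{th:main}, we show that two of its features are necessary.
The first is the dependence on the dimension.

\begin{theorem}
\label{th:eth}
Under ETH, no algorithm computes a number between $\rel_S(G)-1/4$ and $\opt(G)$ in time $C_n(\sigma+S)^{o(n)}$, even if the sets are boxes and the lengths are Euclidean distances.
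\end{theorem}

\begin{proof}
Under ETH, the existence of an $n$-clique in a graph with vertices $1,\dots,m$ cannot be decided in time $C_nm^{o(n)}$~\cite{chkx}.
We use the encoding of cliques by boxes from~\cite{chan}, and assume that the given graph has at least one edge.

Our GCS starts with a vertex $v$ with $\cX_v:=[1,m]^n$, followed by one layer for each pair $1\le i<j\le n$.
This layer has one vertex for each ordered pair $(\alpha,\beta)$ of adjacent vertices, with set $\{\bx\in[1,m]^n:x_i=\alpha,\ x_j=\beta\}$.
Consecutive layers are completely connected.
We add a dummy source and target.
If there is an $n$-clique, then $\opt(G)=0$.

Suppose that there is none.
By rounding coordinates, we see that $\cX_v$ is covered by the boxes $\{|x_i-\alpha|\le1/2,\ |x_j-\beta|\le1/2\}$, where $i<j$ and $\alpha,\beta$ are equal or nonadjacent.
For each such box, and each vertex $(\alpha',\beta')$ of the layer $(i,j)$, make a copy of $G$ in which $\cX_v$ is restricted to the box and this layer is reduced to that vertex.
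Glued at $s$ and $t$, these copies form a refinement of size $S$ polynomial in $m$ and $n$.

In each copy we have $(\alpha',\beta')\ne(\alpha,\beta)$.
Say $\alpha'>\alpha$, the other cases being symmetric.
Assign the function $x_i-\alpha-1/2$ to the inner vertices up to the layer $(i,j)$, and the constant $1/2$ to the later vertices.
This is a potential, so $\rel_S(G)\ge1/2$.
Hence the computed number is positive if and only if there is no clique.
\end{proof}

The second feature is that Theorem~\ref{th:main} returns a bound and not a path.
Computing a path requires a further hypothesis, which we introduce in Section~\ref{sec:paths}.

\begin{proposition}
\label{prop:subset}
For $n=1$ and $G$ acyclic, the SPP in GCS is NP-hard.
Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds a shortest path even under the promise that $\rel(G)=\opt(G)$.
\end{proposition}

\begin{proof}
Take a subset-sum instance with positive integers $d_1,\dots,d_K$ and goal $d$.
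Layer $k$ has two vertices, labeled $j=0,1$, with set $[0,\sum_id_i]$.
Consecutive layers are completely connected.
An edge entering vertex $j$ of layer $k$ has length $|x'-x-jd_k|$, where $x=0$ at the source.
An edge entering the target has length $|x-d|$.
The paths of zero length are the solutions of the instance.
If there is one, then $\rel(G)=\opt(G)=0$.
Running the hypothetical algorithm for its polynomial time bound, and checking its output, would decide subset sum.
\end{proof}

\section{Geometric background}
\label{sec:background}

We use two algorithmic tools.
The first is the ellipsoid method~\cite[Theorem~3.2.1]{gls}.
Given $\nu>0$ and a separation oracle for a closed convex subset of $[-B,B]^D$, it finds a point of the set or concludes that its volume is less than $\nu$.
Its number of oracle calls, and the bit length of the point, are polynomial in $D$ and $\log(B/\nu)$.

The second tool is the notion of a net~\cite{hw}.

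\begin{definition}
A \emph{wedge} is an intersection of two closed halfspaces in $\R^D$.
An \emph{$\eta$-net} for a finite measure is a set of points that meets every wedge containing more than a fraction $\eta$ of the total mass.
\end{definition}

Chazelle and Matou\v sek~\cite{cm} give a deterministic construction of nets for any set system whose restriction to $m$ points can be listed in time $m^{O(D)}$.
For wedges, and for the counting measure of a multiset of $P$ points, it returns an $\eta$-net of size $O(D\eta^{-1}\log(D/\eta))$ with $P\,(D/\eta)^{O(D)}$ operations.
We need the following consequence.

\begin{lemma}
\label{lem:net}
Let $D\le n+2$ and $\eta\le1/2$.
Let $\omega$ be a positive density on a cube in $\R^D$, constant on each region cut out by $m$ given hyperplanes.
Assume that all the data are rational, with bit length at most $L$.
An $\eta$-net for $\omega$ of size $C_n\eta^{-1}\log(1/\eta)$ can be computed in time $C_n(m+L+1/\eta)^{O(n)}$.
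\end{lemma}

\begin{proof}
Normalize the mass to one, and triangulate the regions into $(m+2D)^{O(D)}$ simplices.
The number of points of $k^{-1}\mathbb Z^D$ in a convex subset of $[0,1]^D$ differs from $k^D$ times its volume by at most $C_nk^{D-1}$.
Map the grid points of the standard simplex affinely into each of our simplices, and give each image a weight equal to $D!\,k^{-D}$ times the mass of its simplex.
For $k=\lceil C_n/\eta\rceil$, the weight of every convex set is within $\eta/4$ of its mass.
A wedge of mass greater than $\eta$ then has more than a fraction $\eta/2$ of the total weight.

Let $P$ be the number of points, and replace a point of relative weight $\mu$ with $\lceil\mu P\rceil$ copies.
There are at most $2P$ copies, and the wedge contains more than $\eta P/2$ of them.
It remains to compute an $\eta/4$-net of this multiset.
\end{proof}

\section{The refinement algorithm}
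\label{sec:algorithm}

We first solve a decision problem.
Let $B:=|\cV|(R+1)$, which exceeds $\opt(G)$, and fix a rational threshold $b\in[0,B]$.
We will either construct a subdivision with a potential of value $b$, or refute the following statement:
\begin{equation}
\label{eq:promise}
\text{some refinement $G'$ of size at most $S$ has }\rel(G')\ge b+\varepsilon.
\end{equation}
Sections~\ref{sec:broken} and~\ref{sec:margin} extract from $G'$ a small family of hyperplanes, which is used only in the analysis.
Section~\ref{sec:reweighting} describes the algorithm, and Section~\ref{sec:recover} turns its output into a subdivision.

\subsection{Broken trajectories}
\label{sec:broken}

A \emph{state} of vertex $v$ is a point $\bw=(\bx,c)$ in $\Omega_v:=\cX_v\times[0,B]$, where $c$ records the length accumulated so far.
The \emph{transitions} of an edge $e=(u,v)$ form the compact convex set
\[
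\cT_e:=\{((\bx,c),(\bx',c'))\in\Omega_u\times\Omega_v:c+\ell_e(\bx,\bx')\le c'\}.
\]
Let $i(v)\in\{0,\dots,|\cV|-1\}$ be the index of $v$ in a topological order, and define the unit cube
\[
\cC_v:=[0,1]^{n_v}\times[\,i(v)(R+1),\ i(v)(R+1)+1\,]\subseteq\Omega_v.
\]
Since the lengths are at most $R$, we have
\begin{equation}
\label{eq:cubes}
\cC_u\times\cC_v\subseteq\cT_e,\qquad\forall e=(u,v)\in\cE.
\end{equation}

\begin{definition}
A \emph{broken trajectory} consists of an $s$-$t$ path and a transition $(\bw_u^+,\bw_v^-)\in\cT_e$ for each of its edges $e=(u,v)$.
Its \emph{value} is the coordinate $c$ of $\bw_t^-$.
\end{definition}

At an inner vertex $v$, a broken trajectory jumps for free from the arrival state $\bw_v^-$ to the departure state $\bw_v^+$.
Its value can therefore be smaller than $\opt(G)$.
The next lemma shows that a refinement provides a few hyperplanes such that every broken trajectory of small value jumps across one of them.
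A \emph{cut} is a pair $(v,\theta)$, where $v$ is an inner vertex and $\theta$ is an affine function on $\R^{n_v+1}$.

\begin{lemma}
\label{lem:cuts}
If~\eqref{eq:promise} holds, there is a set $\cH_0$ of at most $S$ cuts with the following property.
For every broken trajectory of value at most $b+\varepsilon/2$, some $(v,\theta)\in\cH_0$, with $v$ on the path, satisfies
$\theta(\bw_v^-)\ge0>\theta(\bw_v^+)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:duality}, $G'$ has a potential of value $\phi_t>b+\varepsilon/2$.
For each inner vertex $a$ of $G'$, include in $\cH_0$ the cuts at $\pi(a)$ given by the functions
\[
(\bx,c)\mapsto c-\phi_a(\bx)\qquad\text{and}\qquad(\bx,c)\mapsto q(\bx),\quad q\in\cQ_a.
\]
Suppose that a broken trajectory contradicts the statement.
Apply the third property in Definition~\ref{def:refinement} to its path and its arrival positions, and let $(a_0,\dots,a_K)$ be the resulting path in $G'$.
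The functions in $\cQ_{a_k}$ are nonnegative at arrival, hence also at departure.
Thus both positions lie in the piece $\cX_{a_k}$.

We now follow the inequality $c\ge\phi_{a_k}(\bx)$ along the trajectory.
It holds at the source, where $\phi_s=0$.
It is preserved by each transition, by~\eqref{eq:potential} and the definition of $\cT_e$.
It is preserved by each jump, by our supposition.
The value of the trajectory is then at least $\phi_t$, a contradiction.
\end{proof}

\subsection{Creating a margin}
\label{sec:margin}

The cuts in Lemma~\ref{lem:cuts} can be arbitrarily ill conditioned, since the pieces of $G'$ can be thin and its potential can be steep.
We show that polynomially many translates of them work with a margin that does not depend on the coefficients of $G'$.
Define
\[
\tau:=\frac{\varepsilon}{4B},\qquad\delta:=\frac{\tau}{12S},\qquad M:=14(n+1)S^2.
\]

\begin{lemma}
\label{lem:margin}
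If~\eqref{eq:promise} holds, there is a set $\cH$ of at most $M$ cuts, with coefficients at most $3(n+1)B$ in absolute value, that has the following property.
For every broken trajectory of value at most $b+\varepsilon/4$, some $(v,\theta)\in\cH$, with $v$ on the path, satisfies
\[
\theta(\bw_v^-)\ge\delta,\qquad\theta(\bw_v^+)\le-\delta.
\]
\end{lemma}

\begin{proof}
Remove from $\cH_0$ every cut $(v,\theta)$ that does not take both nonnegative and negative values on $\Omega_v$.
Scale the others by positive factors, so that their largest linear coefficient has absolute value one.
Lemma~\ref{lem:cuts} still holds.
Each remaining $\theta$ vanishes somewhere in $\Omega_v$, so $|\theta|\le2(n+1)B$ on this set.
Let $\cH$ consist of the cuts
\begin{equation}
\label{eq:translates}
\Bigl(v,\ (1-\tau)\theta+\delta\bigl(\lfloor\tau\theta(\br)/\delta\rfloor-1\bigr)\Bigr),\qquad(v,\theta)\in\cH_0,\ \br\in\cC_v.
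\end{equation}
As $\br$ varies, $\tau\theta(\br)/\delta$ ranges over an interval of length at most $12(n+1)S$.
Hence $|\cH|\le S(12(n+1)S+2)\le M$.
The linear coefficients in~\eqref{eq:translates} have absolute value at most one.
Since $\Omega_v$ contains the origin, the constant term has absolute value at most $2(n+1)B+2\delta\le3(n+1)B$.

Take a broken trajectory of value at most $b+\varepsilon/4$.
For each vertex $v$ of its path, draw $\br_v$ uniformly from $\cC_v$ and let
\[
\hat\bw_v^\pm:=(1-\tau)\bw_v^\pm+\tau\br_v.
\]
By~\eqref{eq:cubes} and the convexity of $\cT_e$, these states form a broken trajectory.
Its value is at most $b+\varepsilon/4+\tau B=b+\varepsilon/2$.

Let $(v,\theta)\in\cH_0$, with $v$ on the path.
One linear coefficient of $\theta$ is $\pm1$, so the event $|\theta(\hat\bw_v^-)|<3\delta$ has probability at most $6\delta/\tau=1/(2S)$.
We can then fix the points $\br_v$ so that none of these events occurs.
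Lemma~\ref{lem:cuts} now gives a cut $(v,\theta)\in\cH_0$ such that, with $g:=\tau\theta(\br_v)$,
\[
(1-\tau)\theta(\bw_v^-)+g\ge3\delta,\qquad(1-\tau)\theta(\bw_v^+)+g<0.
\]
For $\br=\br_v$, the constant added in~\eqref{eq:translates} lies in $(g-2\delta,g-\delta]$.
The corresponding cut of $\cH$ satisfies both inequalities in the statement.
\end{proof}

\subsection{Reweighting the cuts}
\label{sec:reweighting}

We identify an affine function with its vector of coefficients.
Define
\[
\Lambda:=4(n+1)B,\qquad\rho:=\frac{\delta}{4(n+2)B},\qquad J:=6M(n+2)\lceil\log_2(\Lambda/\rho)\rceil.
\]
The choice of $\rho$ ensures that
\begin{equation}
\label{eq:perturbation}
\|\theta-\theta'\|_\infty\le\rho\quad\Longrightarrow\quad|\theta(\bw)-\theta'(\bw)|\le\delta/4,\quad\forall\bw\in\Omega_v.
\end{equation}
For each inner vertex $v$, the algorithm maintains a density $\omega_v$ on the cube $[-\Lambda,\Lambda]^{n_v+2}$.
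Initially $\omega_v$ is uniform with unit mass.
The following round is repeated at most $J$ times.

\begin{enumerate}
\item
\emph{Form the cells.}
For each inner vertex $v$, compute a $1/(2M)$-net for $\omega_v$.
Round its coefficients towards zero to multiples of $\rho$, and discard the constant functions.
The zero sets of the remaining functions divide $\R^{n_v+1}$ into closed full-dimensional polyhedra, the \emph{cells} of $v$.
A cell is described by one inequality, $\theta\ge0$ or $-\theta\ge0$, per function.
The only cell of $s$ is $\R$, and the only cell of $t$ is $\{c:b-c\ge0\}$.
For a cell $\cA$, let $\hat\cA$ be obtained by replacing the right-hand sides of all its inequalities with $-\delta/4$.

\item
\emph{Link the cells.}
For each edge $e=(u,v)$, and all cells $\cA$ of $u$ and $\cA'$ of $v$, run the ellipsoid method on $\cT_e\cap(\hat\cA\times\hat\cA')$.
Use the volume threshold $\kappa^{2n+2}$, where $\kappa:=\delta/(8(n+1)B\Lambda)$.
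If a transition is found, store it and link $\cA$ to $\cA'$.

\item
\emph{Search.}
If the cell of $t$ cannot be reached from the cell of $s$ along the links, stop with \emph{success}.
Otherwise, take a sequence of links from $s$ to $t$.
Its stored transitions form a broken trajectory.

\item
\emph{Reweight.}
For each inner vertex $v$ of this trajectory, double $\omega_v$ on the wedge
\[
\cW_v:=\{\theta:\theta(\bw_v^-)\ge3\delta/4,\ \theta(\bw_v^+)\le-3\delta/4\}.
\]
\end{enumerate}

The second step misses no transition between cells.

\begin{lemma}
\label{lem:link}
If $\cT_e$ meets $\cA\times\cA'$, then $\cA$ is linked to $\cA'$.
\end{lemma}

\begin{proof}
Let $\bm\zeta$ be a common point.
By~\eqref{eq:cubes}, the cube $(1-\kappa)\bm\zeta+\kappa(\cC_u\times\cC_v)$ lies in $\cT_e$.
Its points differ from $\bm\zeta$ by at most $2B\kappa$ in each coordinate, which changes the functions describing the cells by at most $2(n+1)B\Lambda\kappa=\delta/4$.
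Thus this cube, whose volume is at least $\kappa^{2n+2}$, also lies in $\hat\cA\times\hat\cA'$.
\end{proof}

\begin{lemma}
\label{lem:rounds}
If~\eqref{eq:promise} holds, the algorithm stops with success.
\end{lemma}

\begin{proof}
Suppose that all $J$ rounds are completed.
We first bound the masses from above.
In the fourth step, $\bw_v^-$ and $\bw_v^+$ lie in the same set $\hat\cA$.
If $\cW_v$ contained a point of the net then, by~\eqref{eq:perturbation}, its rounded version would be at least $\delta/2$ at $\bw_v^-$ and at most $-\delta/2$ at $\bw_v^+$.
One of the two states would violate the corresponding inequality of $\hat\cA$.
Therefore $\cW_v$ misses the net, and contains at most a fraction $1/(2M)$ of the mass of $\omega_v$.
A path visits $v$ at most once, so the final mass of $\omega_v$ is at most $(1+1/(2M))^J\le e^{J/(2M)}$.

We now bound one mass from below.
The trajectory of each round has value at most $b+\delta/4\le b+\varepsilon/4$, so Lemma~\ref{lem:margin} provides a cut $(v,\theta)\in\cH$ for it.
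By~\eqref{eq:perturbation}, the wedge $\cW_v$ contains the whole cube $\{\theta':\|\theta'-\theta\|_\infty\le\rho\}$.
This cube lies in the domain of $\omega_v$, and has initial mass at least $(\rho/\Lambda)^{n+2}$.
Some cut of $\cH$ is provided in at least $J/M$ rounds, and for that cut we get
\[
2^{J/M}(\rho/\Lambda)^{n+2}\le e^{J/(2M)}.
\]
Since $\ln2-1/2>1/6$, this gives $J<6M(n+2)\ln(\Lambda/\rho)$, against the definition of $J$.
\end{proof}

\subsection{From cells to a subdivision}
\label{sec:recover}

The cells live in the space of the states.
To return to a GCS, we use the lower boundary of the reachable cells as a potential.

\begin{lemma}
\label{lem:recover}
If the algorithm stops with success, we can construct a subdivision of $G$ with at most $C_nS^{5n}$ pieces per vertex, and a potential for it of value $b$.
\end{lemma}

\begin{proof}
For an inner vertex $v$, let $\cI_v$ be the union of its cells that are reachable from $s$, and define
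\[
\psi_v(\bx):=\min\bigl(\{b\}\cup\{c\in[0,b]:(\bx,c)\in\cI_v\}\bigr),\qquad\bx\in\R^{n_v}.
\]
This function is lower semicontinuous because $\cI_v$ is closed.
Set also $\psi_s:=\phi_s:=0$ and $\phi_t:=b$.

The cells of $v$ are formed by $r\le C_nS^2\log S$ hyperplanes.
Each is either the graph of an affine function of $\bx$, or is vertical, meaning that its equation does not involve $c$.
Let $\cF_v$ consist of these affine functions and the constants $0$ and $b$.
Divide $\R^{n_v}$ into open regions using the vertical hyperplanes and the hyperplanes $\{f=f'\}$, for $f,f'\in\cF_v$ with $f-f'$ nonconstant.
There are at most $((r+2)^2+1)^n\le C_nS^{5n}$ regions, and their closures define our subdivision.

Within a region, the order of the functions in $\cF_v$ does not change.
All the vertical lines over the region then meet the same cells, between the same functions.
Hence $\psi_v$ coincides on the region with a single function of $\cF_v$, which we identify by evaluating $\psi_v$ at one point.
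We assign this function as $\phi_a$ to the corresponding copy $a$ of $v$.
Taking limits from inside the region, for all $\bx$ in its closure we have
\begin{subequations}
\begin{align}
&\psi_v(\bx)\le\phi_a(\bx)\le b,\label{eq:lower}\\
&\phi_a(\bx)\le c\quad\text{if $c\in[0,b]$ and $(\bx,c)$ is in the interior of $\cI_v$}.\label{eq:upper}
\end{align}
\end{subequations}

It remains to verify~\eqref{eq:potential}.
Take an edge $(a,a')$ above $e=(u,v)$, and points $\bx\in\cX_a$ and $\bx'\in\cX_{a'}$.
Let $c:=\psi_u(\bx)$ and $c':=c+\ell_e(\bx,\bx')$.
By~\eqref{eq:lower}, it suffices to show $\phi_{a'}(\bx')\le c'$, and this is immediate if $c'\ge b$.
If $c'<b$, then $c<b$ and the state $(\bx,c)$ lies in a reachable cell of $u$.
The pair $((\bx,c),(\bx',c'))$ is a transition, so by Lemma~\ref{lem:link} \emph{every} cell of $v$ that contains $(\bx',c')$ is reachable.
In particular $v\ne t$.
The cells of $v$ are finitely many, closed, and cover the space.
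Hence $(\bx',c')$ is in the interior of $\cI_v$, and~\eqref{eq:upper} concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We bisect on $b\in[0,B]$, running the algorithm above with $\varepsilon/2$ in place of $\varepsilon$.
We maintain numbers $b_0\le b_1$ such that we have a subdivision with a potential of value $b_0$, and $\rel_S(G)\le b_1+\varepsilon/2$.
Initially $b_0=0$, with the zero potential, and $b_1=B$.
A success at the midpoint updates $b_0$ by Lemma~\ref{lem:recover}, and a failure updates $b_1$ by Lemma~\ref{lem:rounds}.
After $O(\log(B/\varepsilon))$ steps we have $b_1-b_0\le\varepsilon/2$, so $b_0\ge\rel_S(G)-\varepsilon$.

For the running time, let $N:=\sigma+S+\log(1/\varepsilon)$.
The number of rounds, the size of the nets, and the bit length of the rounded functions are at most $C_nN^{O(1)}$.
The same bound holds for the bit length of the stored transitions, in every round.
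Each density $\omega_v$ is constant on the regions cut out by at most $2J$ hyperplanes, which come from these transitions.
Lemma~\ref{lem:net} then computes each net in time $C_nN^{O(n)}$.
Finally, a vertex has $C_nN^{O(n)}$ cells and regions.
These can be enumerated by adding one hyperplane at a time and solving linear programs.
\end{proof}

\section{Computing a shortest path}
\label{sec:paths}

The instances in Proposition~\ref{prop:subset} are hard because the relaxation leaves too many paths tied with the optimum.
We now show that a path can be computed as soon as small refinements rule out all but a few candidates.

A \emph{prefix} is a path that starts at $s$.
For a prefix $p$, let $G_p$ be the GCS formed by the $s$-$t$ paths that begin with $p$.
Since $G$ is acyclic, $G_p$ contains no other $s$-$t$ path.

\begin{definition}
\label{def:isolated}
Let $S\ge|\cV|$ and $\Delta\in(0,1]$.
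The optimum of $G$ is \emph{$(S,\Delta)$-isolated} if there is a list of at most $S$ paths from $s$ to $t$ such that $\rel_S(G_p)\ge\opt(G)+\Delta$ whenever $p$ is not a prefix of a listed path.
\end{definition}

\begin{theorem}
\label{th:path}
There is a deterministic algorithm that, given only $G$ and $\varepsilon\in(0,1]$, returns an $s$-$t$ path $p$ with $\opt(G_p)\le\opt(G)+\varepsilon$.
If the optimum of $G$ is $(S,\Delta)$-isolated, the running time is
\[
C_n\bigl(\sigma+S+\log(1/\varepsilon)+\log(1/\Delta)\bigr)^{O(n)}.
\]
\end{theorem}

\begin{proof}
For $S'=|\cV|,2|\cV|,4|\cV|,\dots$ we run the following best-first search.
Let $\varepsilon':=\min\{\varepsilon,2^{-S'}\}$.
Theorem~\ref{th:main} computes for any prefix $p$ a number such that
\[
\rel_{S'}(G_p)-\varepsilon'\le\key(p)\le\opt(G_p).
\]
We start from a queue that contains the prefix $(s)$, and repeatedly extract a prefix of least key.
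If it ends at $t$, we return it.
Otherwise, we insert its extensions by one edge.
After $S'|\cV|$ extractions we move to the next value of $S'$.

The queue always contains a prefix of a shortest path, so every extracted key is at most $\opt(G)$.
If $p$ ends at $t$, then $G_p$ is a single path and its relaxation is exact.
A returned path therefore satisfies $\opt(G_p)\le\key(p)+\varepsilon'\le\opt(G)+\varepsilon$.

Suppose now that $S'\ge S$ and $2^{-S'}<\Delta$.
Only the prefixes of the listed paths can have key at most $\opt(G)$, and there are at most $S|\cV|$ of them.
The search then returns a path within its limit.
\end{proof}

Given the path, the vertex positions are found by a convex program.
The next proposition shows that the algorithm competes with the two usual ways of solving the problem: branching, and solving a relaxation that happens to have an integral solution.

\begin{proposition}
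\label{prop:isolated}
The following statements hold.
\begin{enumerate}
\item
Suppose that a branch-and-bound tree has $m$ leaves, each of which either contains a single $s$-$t$ path or has bound at least $\opt(G)+\Delta$.
Then the optimum is $(m(|\cV|+m),\Delta)$-isolated.
\item
Suppose that a refinement $G'$ of size at most $S$ has $\rel(G')=\opt(G)$, and that all the optimal flows of its relaxation lie above one path $p^\star$ of $G$.
Then the optimum is $(S,\Delta)$-isolated for some $\Delta>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
In the first case, list the paths of the leaves that contain a single path.
If $p$ is a prefix of none of them, intersect the graphs of the other leaves with $G_p$ and glue them as in Example~\ref{ex:bb}.
This is a refinement of $G_p$ with bound at least $\opt(G)+\Delta$.

In the second case, list only $p^\star$.
If $p$ is not a prefix of $p^\star$, the part of $G'$ above $G_p$ is a refinement of $G_p$.
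An optimal solution of its relaxation is feasible but not optimal for the relaxation of $G'$, so its cost exceeds $\opt(G)$.
There are finitely many prefixes.
\end{proof}

\begin{remark}
Assume that the sets and the lengths are polyhedral and rational, and that the tree or the refinement is rational.
All the bounds above are then values of linear programs, so a positive gap $\Delta$ has polynomially many bits~\cite[Chapter~10]{schrijver}.
The same holds for the gap between the lengths of two paths, and a small enough $\varepsilon$ gives an exact solution.
Thus, for fixed $n$, we find a shortest path in time polynomial in $\sigma$ and in the encoding length of the smallest tree whose leaves either fix a path or have bound greater than $\opt(G)$.
\end{remark}

The converse fails: no branching rule is within a polynomial of our algorithm.
To show this we chain copies of a one-dimensional analogue of the instance in~\cite[Section~9.4]{gcs}.
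Composition is a standard source of lower bounds for trees; see, e.g.,~\cite{gp}.

\begin{proposition}
\label{prop:separation}
For every $K\ge1$, there is a GCS on the real line, with $O(K)$ vertices and Euclidean lengths, whose optimum is $(O(K),1)$-isolated, and for which every branch-and-bound tree that proves a bound greater than $\opt(G)-K$ has at least $2^K$ leaves.
\end{proposition}

\begin{proof}
We put $K$ blocks in series.
A block starts at the singleton $\{0\}$, goes through either $\{3K\}$ or $\{-3K-1\}$, then through the interval $[-3K-1,3K]$, and ends at the singleton $\{0\}$ that starts the next block.
We have $\opt(G)=6K^2$.

Split each interval at zero.
In block $k=0,\dots,K-1$, assign the potential $6Kk$ to the first vertex, $6Kk+3K$ to the positive singleton, $6Kk+3K-1$ to the negative singleton, and $6K(k+1)-|x|$ to the two halves of the interval.
The last function is affine on each half.
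With $\phi_t=6K^2$, condition~\eqref{eq:potential} follows from the triangle inequality, and it has slack $2$ on the edges that enter a negative singleton.
A prefix that uses such an edge has therefore bound at least $\opt(G)+2$.
This proves the first claim, with a list that contains only the path through the positive singletons.

For the second claim, consider the $2^K$ solutions in which the point in each interval equals the singleton visited before it.
They all have length at most $\opt(G)+2K$.
If two of them reach the same leaf of a tree, their average is feasible for the relaxation of that leaf.
By convexity, each edge costs at most the average of its two costs.
In a block where the solutions differ, the last edge costs $1/2$, whereas the average of its two costs is $3K+1/2$.
The bound of the leaf is then at most $\opt(G)-K$.
\end{proof}

\section{Control applications}
\label{sec:control}

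\subsection{Linear edge constraints}

In control problems the dynamics is enforced through infinite lengths~\cite[Section~8]{gcs}.
We now let the sets $\cX_v$ be rational polytopes, and we let $\ell_e$ equal $\gamma_e$ on a rational polyhedron $\cP_e$ and be infinite outside it.
We assume that the functions $\gamma_e$ satisfy Assumption~\ref{ass:data} and are $R$-Lipschitz.
The relaxation~\eqref{eq:relaxation} gains the constraints $(\bz_e,\bz_e')\in y_e\cP_e$.

The inclusion~\eqref{eq:cubes} can now fail, and we charge the competitor for its precision.
Let $\rel_S^{\mathbb Q}(G)$ be the best bound among the rational refinements whose size plus the total bit length of the coefficients is at most $S$.

\begin{theorem}
\label{th:constraints}
In this setting, Theorem~\ref{th:main} holds with $\min\{\rel_S^{\mathbb Q}(G),|\cV|R\}$ in place of $\rel_S(G)$.
If $\opt(G)<\infty$, then Theorem~\ref{th:path} holds with $\rel_S^{\mathbb Q}$ in place of $\rel_S$ in Definition~\ref{def:isolated}.
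\end{theorem}

Since a finite path length is at most $(|\cV|-1)R$, any larger bound proves infeasibility.

\begin{proof}
Let $h_e\ge0$ be the largest violation of the inequalities that define $\cP_e$.
We replace $\ell_e$ with $\gamma_e+Lh_e$, for an integer $L$ whose bit length is polynomial in $\sigma+S$.
The new lengths satisfy Assumption~\ref{ass:data} with a larger $R$.
They do not exceed the original ones, so their potentials are valid for the original problem.
We show that $L$ can be chosen so that every competitor $G'$ keeps a bound of at least $\min\{\rel(G'),|\cV|R\}$, where $R$ has its original value.

The penalized relaxation of $G'$ minimizes $F+LH$ over a polytope $\cP$, where $F:=\sum_e\tilde\gamma_e$ and $H:=\sum_e\tilde h_e$.
The original relaxation minimizes $F$ over $\cP_0:=\{\bm\zeta\in\cP:H(\bm\zeta)=0\}$.
Both polytopes have rational descriptions of length polynomial in $\sigma+S$.
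If $\cP_0$ is empty, the minimum of $H$ over $\cP$ is the positive value of a linear program.
It is then at least $2^{-\mathrm{poly}(\sigma+S)}$, and the claim follows.

Otherwise, Hoffman's bound~\cite{hoffman} says that each $\bm\zeta\in\cP$ is within distance $\Gamma H(\bm\zeta)$ of $\cP_0$, where $\Gamma\le2^{\mathrm{poly}(\sigma+S)}$ by the standard estimates on subdeterminants~\cite[Chapter~10]{schrijver}.
Moreover, $F$ is Lipschitz on $\cP$ with a constant of polynomial bit length.
To see this, take two points $\bm\xi,\bm\xi'$ in the domain of $\gamma_e$ and $y,y'\ge0$, and note that
\[
|y\gamma_e(\bm\xi)-y'\gamma_e(\bm\xi')|
\le R|y-y'|+Ry'\|\bm\xi-\bm\xi'\|
\le R(1+\|\bm\xi\|)|y-y'|+R\|y\bm\xi-y'\bm\xi'\|.
\]
If $L$ is at least $\Gamma$ times the Lipschitz constant of $F$, the two relaxations have the same value.
This proves the claim, and the first statement follows from Theorem~\ref{th:main}.

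For the second statement, repeat the proof of Theorem~\ref{th:path} with these bounds as keys, using the same cap $|\cV|R$ for all prefixes.
The cap has no effect on the argument, since $|\cV|R-\varepsilon'>\opt(G)$.
\end{proof}

\subsection{Hybrid systems}

A PWA system has dynamics $\bs_{k+1}=\bm A_\nu\bs_k+\bm B_\nu\bm a_k+\bm c_\nu$ if $(\bs_k,\bm a_k)\in\cD_\nu$.
We assume rational data and polytopes $\cD_\nu\subset\R^n$.
The construction of~\cite[Section~8.2]{gcs} gives an acyclic GCS with one vertex per mode $\nu$ and time step $k$.
Theorem~\ref{th:constraints} applies to it, for example with nonnegative convex quadratic costs.
A potential for a subdivision of this GCS is a PWA function that satisfies the Bellman inequality.
Our algorithm therefore matches the best such bound of a given encoding length, without being told the regions on which it is affine.

We conclude with the case of zero costs.
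Let $\cU$ be a rational polyhedron of unsafe states.
Call a finite union $\cI$ of closed rational polyhedra a \emph{strict invariant} if it is disjoint from $\cU$, and its interior contains both the initial state and every successor of a state in $\cI$.

\begin{corollary}
Fix $n$, and suppose that a PWA system has a strict invariant of encoding length $S$.
Given only the system, the initial state, $\cU$, and a horizon $T$, we can prove that $\cU$ is not reached within $T$ steps, in time polynomial in the input size, $S$, and $T$.
\end{corollary}

\begin{proof}
Use the GCS with $T$ layers and zero costs, and connect each inner vertex to the target by an edge that requires the next state to lie in $\cU$.
We must prove that this GCS is infeasible.
Subdivide each set using all the hyperplanes that define $\cI$.
For fixed $n$, this subdivision has polynomial encoding length.
Assign potential zero to the regions contained in $\cI$, and $|\cV|R$ to the other regions and to the target.
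A closed region that meets the interior of $\cI$ is contained in $\cI$, so the potential does not increase along any edge of finite length.
Hence this subdivision has bound at least $|\cV|R$.
We apply Theorem~\ref{th:constraints} with $\varepsilon=1/2$, doubling the size parameter until the bound exceeds $(|\cV|-1)R$.
\end{proof}

\section{Conclusions}

We have shown that, for acyclic graphs in fixed dimension, finding a tight refinement of a GCS is at most polynomially harder than writing one down.
Subdivisions of the sets are enough for this purpose: they simulate memory and branching with polynomial overhead, and they can be exponentially smaller than any tree.

These are complexity results.
The exponents are large, and we have not tested the algorithm numerically.
Two questions remain open.
The first is whether the guarantee extends to graphs with cycles beyond Remark~\ref{rem:cycles}, and in particular to infinite horizons.
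The second is whether the dependence on the dimension improves if we compete only with subdivisions or only with trees, since the proof of Theorem~\ref{th:eth} uses more general refinements.

\end{document}
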